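\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\td}{\mathrm{td}}

\title{Treedepth from the Histories of a Decoding Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parallel decoder saves steps by drawing several coordinates independently, and it loses whatever dependence they have. \citet{tsui} showed that when the data are Markov on a graph and dependent along its paths, the shortest schedule that loses nothing has as many steps as the graph's treedepth. Their proof derives a recursion for the optimal number of steps and matches it, by induction, to a recursion for treedepth. We give a direct proof. Label each coordinate by the list of connected components it passes through before it is resolved. At zero cost these lists are distinct, and their prefix order is an elimination forest. Conversely, an elimination forest can be decoded one depth at a time. The proof has no induction and no case distinction, and it uses only the definition of treedepth. It covers the whole theorem, including continuous values, interior corruption levels and arbitrary starting states.
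\end{abstract}

\section{Introduction}

An autoregressive decoder spends one step on each coordinate and, given exact conditionals, samples exactly. A diffusion decoder updates many coordinates in a step, each from its own conditional, and ignores the dependence between the updates. The corruption lattice of \citet{tsui} contains both decoders and charges each schedule for the dependence it ignores. Their main theorem identifies the fewest steps at zero cost with the treedepth of the data's Markov graph.

Their proof works with the optimum $f(G)$ over all schedules on a graph $G$. It evaluates $f$ on a single vertex, shows that $f$ of a disconnected graph is the maximum over its components, and bounds $f$ of a connected graph from both sides by $1+\min_v f(G-v)$. Steps that resolve nothing are treated separately. An induction and the recursive characterisation of treedepth then give the theorem. This route restricts schedules to components, merges them again, and restarts the problem from later states.

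We ask whether the forest can instead be read off a single schedule. The informal discussion in \citet[Section~4]{tsui} suggests that it can, since it pictures a zero-cost schedule as tracing an elimination tree. We turn that picture into a proof by labelling the coordinates with words. Distinct words always form a forest under the prefix order, so nothing has to be built recursively.

The paper contributes the following:
\begin{itemize}\setlength{\itemsep}{1pt}
\item We prove the theorem by two explicit conversions, from a schedule to a forest and from a forest to a schedule. Each uses just one of the two hypotheses.
\item We recover the accompanying step counts for chains and grids by counting, with no appeal to treewidth.
\end{itemize}

Appendix~\ref{app:related} credits earlier work, and Appendix~\ref{app:proofs} holds the proofs.

\section{Schedules and Their Cost}
\label{sec:setting}

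We work in the setting of \citet{tsui}. The data $X=(X_v)$ have finitely many coordinates, discrete or continuous. Each coordinate $v$ has a corruption level. The value it shows is a function of that level, of $X_v$ and of a noise variable $\xi_v$, where the $\xi_v$ are independent of one another and of $X$. Masking, Gaussian noise and showing a token's class all have this form. At the clean level the coordinate shows $X_v$ and is called \emph{resolved}. A \emph{state} consists of all the levels and the values shown.

\begin{definition}[Schedule and cost]
A schedule is a sequence of steps, each lowering the levels of some coordinates, that ends with every coordinate resolved. The cost of a step is the expected total correlation of its new values given the current state, that is, the expected Kullback--Leibler divergence of their joint conditional law from the product of its marginals. The cost of a schedule is the sum over its steps.
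\end{definition}

A divergence is nonnegative and vanishes exactly when its two laws agree. This gives the only property of the cost that we need:
\begin{itemize}
\item[(Z)] A schedule has zero cost if and only if the new values of each step are mutually independent given the state before that step.
\end{itemize}
Conditional independence is meant almost surely, and \emph{dependent} means that it fails. The values shown at the start may be averaged over or, outside a null set, held fixed. The proof is the same under both conventions.

\section{The Fewest Steps at Zero Cost}
\label{sec:main}

We use the original definition of treedepth \citep{nesetril}. In a rooted forest the roots have depth 1, and the height is the largest depth.

\begin{definition}[Treedepth]
An elimination forest of a graph $G$ is a rooted forest on its vertices in which every edge of $G$ joins a vertex to one of its ancestors. The treedepth $\td(G)$ is the least height of such a forest.
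\end{definition}

Fix a starting state, and let $G$ be a graph on its unresolved coordinates $V$. The \emph{components} of this or a later state are the connected components of the subgraph of $G$ induced by the coordinates still unresolved. The hypotheses are the Markov property and dependence along paths:
\begin{itemize}
\item[(M)] For disjoint $A,B,R\subseteq V$ such that $R$ separates $A$ from $B$ in $G$, the blocks $X_A$ and $X_B$ are independent given $X_R$ and the coordinates resolved at the start.
\item[(D)] At the starting state and at all later ones, $X_u$ and $X_v$ are dependent given the state whenever $u\ne v$ lie in one component.
\end{itemize}

\begin{theorem}[\citealp{tsui}, Theorem 1]
\label{thm:main}
Under \textup{(M)} and \textup{(D)}, the shortest zero-cost schedule from the starting state has exactly $\td(G)$ steps.
\end{theorem}

The \emph{history} of a coordinate lists its component before each step, up to the step that resolves it (Table~\ref{tab:example}). Neighbours share a component until one of them is resolved, so one of their histories is a prefix of the other. Equal histories would mean that a step resolves two coordinates of one component, which (D) rules out at zero cost. The prefix order is therefore an elimination forest, and its height is at most the number of steps. In the other direction, the subtrees rooted at one depth of an elimination forest are separated by the vertices above them, and (M) lets a single step resolve all their roots (Appendix~\ref{app:proofs}).

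\begin{table}[htb]
\centering\small
\caption{Histories on the chain $a-b-c-d$ under the schedule $\{b\},\{c\},\{a,d\}$. The parent of a coordinate is the one whose history is the longest proper prefix of its own. Coordinate $a$ waits for a step, which only lengthens its history. Resolving $d$ together with $c$ would give the two the same history.}
\label{tab:example}
\smallskip
\begin{tabular}{cclc}
\toprule
Coordinate & Step & History & Parent\\
\midrule
$b$ & 1 & $(abcd)$ & none\\
$c$ & 2 & $(abcd,\ cd)$ & $b$\\
$d$ & 3 & $(abcd,\ cd,\ d)$ & $c$\\
$a$ & 3 & $(abcd,\ a,\ a)$ & $b$\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}[Chains and grids]
\label{cor:examples}
Under \textup{(M)} and \textup{(D)}, the shortest zero-cost schedule has $\lceil\log_2(m+1)\rceil$ steps on a chain of $m$ coordinates. On the $n\times n$ grid it has at least $n-1+\lceil\log_2(n+1)\rceil$ steps and at most $3n$.
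\end{corollary}

For $n\ge2$ this includes the lower bound $n+1$ that \citet{tsui} obtain from the treewidth of the grid.

\section{Conclusion}

A zero-cost schedule already contains an elimination forest, namely the prefix order of its histories. This observation replaces the recursion for the optimum, the induction and the recursive characterisation of treedepth. Steps to interior levels need no case of their own, since a history depends only on when coordinates are resolved.

The gain is in the proof alone. The theorem is that of \citet{tsui}, and the link between treedepth and deleting one vertex per component is classical. Like the original, our proof does not say how large the cost is below the treedepth.

\section*{AI Use Statement}
An AI system produced the proofs and the text of this paper.

\appendix

\section{Related Work}
\label{app:related}

\subsection{Exact parallel decoding}
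The closest work is \citet{tsui}, whose Appendix~C contains the only earlier proof of Theorem~\ref{thm:main} that we know. Its two probabilistic observations are the ones we use: different components are independent, and a zero-cost step resolves at most one coordinate of each. Decoding a tree depth by depth is also their idea. Our proof differs in how these observations lead to treedepth.

Other results concern particular families on the masking channel. \citet{bansal} sample random walks exactly by bisection, and \citet{kawata} note that a known forest is sampled exactly in logarithmically many rounds by revealing centroids. \citet{wen} show that a mixing binary chain of length $m$ needs exactly $\lceil\log_2(m+1)\rceil$ rounds at zero error, even under rules that adapt to the sampled values. \citet{yang} show that, under weak coupling, the second-order term of the cost vanishes exactly when the schedule is a unique-maximum colouring of the interactions. Theorem~\ref{thm:main} concerns the exact cost on an arbitrary graph.

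\subsection{Descriptions of treedepth}
Treedepth equals the vertex ranking number \citep{rankings,nesetril}. It is also the length of a game in which one player picks a component and the other deletes a vertex from it \citep[Lemma~5]{pilipczuk}. A history corresponds to the moves of a first player who follows one fixed vertex. Presenting an elimination forest as a prefix order is known as well: \citet{abramsky} encode each vertex by its list of ancestors. We use lists of components, which every schedule supplies before any forest is known. None of these results is assumed below.

For grids, the upper bound is nested dissection \citep{george}, as in \citet{tsui}. The lower bound adapts the familiar row-and-column argument for the treewidth of a grid. Sharper bounds for large grids are known \citep{cheilaris}.

\section{Schedules and Forests}
\label{app:proofs}

\noindent\textbf{Theorem~\ref{thm:main}.}
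\emph{Under \textup{(M)} and \textup{(D)}, the shortest zero-cost schedule from the starting state has exactly $\td(G)$ steps.}

\begin{proof}
\emph{From a schedule to a forest.} Take a zero-cost schedule with steps $1,\dots,T$. For $v\in V$, let $\tau(v)$ be the step that resolves $v$, let $C_t(v)$ be the component of $v$ just before step $t\le\tau(v)$, and define the history
\[
h(v)=\big(C_1(v),\dots,C_{\tau(v)}(v)\big).
\]
If $h(u)=h(v)$ with $u\ne v$, then one step resolves $u$ and $v$ from the same component. Its new values include $X_u$ and $X_v$, which given the state are independent by (Z) and dependent by (D). So the histories are distinct.

Declare $u$ an ancestor of $v$ when $h(u)$ is a proper prefix of $h(v)$. The nonempty prefixes of $h(v)$ form a chain of $\tau(v)\le T$ words, so this defines a rooted forest of height at most $T$. If $uv$ is an edge with $\tau(u)\le\tau(v)$, then $C_t(u)=C_t(v)$ for all $t\le\tau(u)$, so $u$ is an ancestor of $v$. Hence $\td(G)\le T$.

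\medskip
\emph{From a forest to a schedule.} Take an elimination forest of height $\td(G)$. Let step $t$ resolve the vertices of depth $t$ and leave all other levels unchanged. Just before this step, the unresolved coordinates form the subtrees $A_1,\dots,A_k$ rooted at depth $t$, and no edge of $G$ joins two of these subtrees. By (M), applied to each subtree and the union of the others, $X_{A_1},\dots,X_{A_k}$ are mutually independent given the resolved values.

The rest of the state consists of the values $Y_j$ shown on each $A_j$. Since $Y_j$ is a function of $X_{A_j}$ and its own noise, the pairs $(X_{A_j},Y_j)$ are also independent given the resolved values, and they stay independent when each is conditioned on its $Y_j$. Step $t$ reveals one coordinate of each $A_j$, so its new values are independent given the state. By (Z), this schedule of $\td(G)$ steps has zero cost.
\end{proof}

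\noindent\textbf{Corollary~\ref{cor:examples} (Chains and grids).}
\emph{Under \textup{(M)} and \textup{(D)}, the shortest zero-cost schedule has $\lceil\log_2(m+1)\rceil$ steps on a chain of $m$ coordinates. On the $n\times n$ grid it has at least $n-1+\lceil\log_2(n+1)\rceil$ steps and at most $3n$.}

\begin{proof}
For the upper bounds it suffices, by Theorem~\ref{thm:main}, to give elimination forests. For the lower bounds we use that, by (Z) and (D), a zero-cost step resolves at most one coordinate per component.

On the chain, a balanced binary search tree is an elimination forest of height $\lceil\log_2(m+1)\rceil$. Let $g$ be the length of the longest unresolved run. A zero-cost step leaves a run of length at least $(g-1)/2$, so it at most halves $g+1$. This quantity must fall from $m+1$ to 1, which takes at least $\lceil\log_2(m+1)\rceil$ steps.

On the grid, call a row or column intact if none of its coordinates is resolved. While there is an intact row and an intact column, all intact lines lie in one component, so a zero-cost step spoils at most one row and one column. After $n-1$ steps some row is therefore intact. Each unresolved run of that row lies within a component, so the halving argument gives at least $\lceil\log_2(n+1)\rceil$ further steps.

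Finally, let $D(n)$ be the largest treedepth of a rectangular grid with sides at most $n$, with $D(0)=0$. Put the middle column on a path descending from the root. Below it, put the two remaining parts of the middle row on two separate paths. Below each of these, attach optimal forests of the two rectangles it separates, whose sides are at most $\lfloor n/2\rfloor$. This gives
\[
D(n)\le n+\lfloor n/2\rfloor+D(\lfloor n/2\rfloor),
\]
and so $D(n)\le3n$. For the $16\times16$ grid it gives $24+12+6+3+1=46$.
\end{proof}

\end{document}
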